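\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\renewcommand{\Pr}{\mathop{\bf Pr\/}\nolimits}
\newcommand{\E}{\mathop{\bf E\/}\nolimits}
\newcommand{\Cov}{\mathop{\bf Cov\/}\nolimits}
\newcommand{\Var}{\mathop{\bf Var\/}\nolimits}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newenvironment{alg}[1]
{\par\medskip\noindent\begin{minipage}{\textwidth}\hrule\smallskip\quad #1\smallskip\hrule\smallskip\small\begin{enumerate}\itemsep0pt}
{\end{enumerate}\hrule\end{minipage}\par\medskip}

\title{Learning Ferromagnetic Restricted Boltzmann Machines\\ from Fewer Samples}
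\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferromagnetic Restricted Boltzmann Machines (RBMs) are among the few latent variable models whose structure can be learned despite long-range correlations. Bresler, Koehler and Moitra showed how to do this in nearly quadratic time from $\tau^{-O(d)}\log n$ samples, provided that all external fields have the same sign. Here $d$ is the two-hop degree and $\tau$ is a lower bound on the conditional covariance of two-hop neighbors. For fields of mixed signs, the known nearly quadratic time algorithm uses $\exp(\mathrm{poly}(1/\tau))\log n$ samples.

We give three improvements, each in time nearly quadratic in $n$. Under the original assumptions, $\tau^{-O(\sqrt d)}\log n$ samples suffice. The algorithm uses the Lee--Yang theorem to condition on events too rare to appear in the data. For arbitrary fields, $\tau^{-O(d^2)}\log n$ samples suffice, which answers a question of Goel. Finally, at the price of a large additive term in the running time that does not depend on $n$, RBMs with arbitrary fields can be learned from $\tau^{-O(1)}\log n$ samples. This is optimal up to the constant in the exponent. The first two results hold for ferromagnetic Ising models with any set of latent variables.
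\end{abstract}

\section{Introduction}

\subsection{Background}

When every variable of an Ising model is observed, its graph can be recovered quickly and from little data. Bresler \cite{Bresler} gave a nearly quadratic time algorithm for graphs of bounded degree. Convex optimization methods \cite{VMLC,KM} then reduced the number of samples to $\mathrm{poly}(e^{\beta}/\alpha)\log n$, where $\alpha$ is the weakest nonzero interaction and $\beta$ bounds the total weight at a node. This has the same form as the information-theoretic lower bound \cite{SW}.

With latent variables the picture is far less complete. The basic example is the Restricted Boltzmann Machine (or RBM), an Ising model on a bipartite graph in which only one side is observed. Its weights are not identifiable, so one aims to find the Markov blanket of each of the $n$ observed nodes and then the Markov Random Field (or MRF) that they form. Bresler, Koehler and Moitra \cite{BKM} proved that in general this is as hard as learning sparse parities with noise. Their main theorem says that it is tractable when the weights are nonnegative (the model is \emph{ferromagnetic}) and so are the external fields (the fields are \emph{consistent}).

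To state the known bounds, let $d$ be the size of the largest blanket and put
\[ \tau=\alpha^2e^{-6\beta},\qquad L=\log(1/\tau). \]
The algorithm of \cite{BKM} greedily builds a set $S$ of about $dL$ nodes to maximize the influence $\E[X_i\mid X_S=\one]$. It has to wait for samples with $X_S=\one$, and therefore uses $\tau^{-O(d)}\log n$ of them. The same paper gives an exhaustive search that uses $2^{O(d)}\tau^{-2}\log n$ samples but takes time $n^{d+1}$. It asks whether the difference reflects a statistical-computational gap.

Goel \cite{Goel} removed the assumption on the fields by greedily maximizing conditional covariance. Her sample bound is exponential in a power of $1/\alpha$ and doubly exponential in $\beta$, and she asked whether this dependence can be improved. Two other works treat RBMs with weights of both signs, at a higher computational cost. Goel, Klivans and Koehler \cite{GKK} use polynomial regression, which takes time $n^{O(\beta L)}$. Bresler and Buhai \cite{BB} take time $\wt O(n^{2^s+1})$ when each blanket touches at most $s$ latent nodes. We are not aware of better bounds for our setting. So we ask: \emph{must a nearly quadratic time algorithm use a number of samples exponential in the size of the blanket?}

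\subsection{Our Results}

We show that the answer is no. Table~\ref{tab:results} compares our bounds with the earlier ones. Our first result keeps the hypotheses of \cite{BKM} and replaces $d$ by $\sqrt d$ in the exponent, for both samples and time.

\begin{theorem}[Informal]\label{thm:informal-sqrt}
The blankets of a ferromagnetic RBM with consistent fields can be learned from $\tau^{-O(\sqrt d)}\log n$ samples in time $\tau^{-O(\sqrt d)}n^2\log n$.
\end{theorem}

\noindent The formal version is Theorem~\ref{thm:sqrt}. We keep the greedy procedure of \cite{BKM} and change how it evaluates influence. Conditioning on $X_S=\one$ amounts to applying an infinite field on $S$. Reweighting the samples lets us simulate a weak field cheaply, even a complex one. The Lee--Yang theorem then lets us continue analytically from weak fields to the infinite one. In this way we estimate the influence of a set of size $k$ to constant accuracy from $e^{O(\sqrt{k\log k})}$ samples, although the event we condition on may have probability $2^{-k}$.

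Interpolation in a zero-free region is Barvinok's method \cite{Barvinok}. It was combined with the Lee--Yang theorem in \cite{LSS} and \cite[Section 7]{BKM} to perform inference in a \emph{known} model. Using complex analysis to extrapolate from noisy statistics is familiar from population recovery and trace reconstruction \cite{MS,DOS,NP}, and a similar square root appears in approximate inclusion--exclusion \cite{LN}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
 & Fields & Samples & Time, as a function of $n$\\
\hline
\cite{BKM}, greedy & consistent & $\tau^{-O(d)}\log n$ & $n^2\log n$\\
\cite{BKM}, search & consistent & $2^{O(d)}\tau^{-2}\log n$ & $n^{d+1}\log n$\\
\cite{Goel} & arbitrary & $\exp(\tau^{-O(1)})\log n$ & $n^2\log n$\\
\cite{GKK} & arbitrary & $\tau^{-O(\beta\log 2\beta)}\log n$ & $n^{O(\beta L)}$\\
\hline
Theorem~\ref{thm:sqrt} & consistent & $\tau^{-O(\sqrt d)}\log n$ & $n^2\log n$\\
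Theorem~\ref{thm:pin} & arbitrary & $\tau^{-O(d^2)}\log n$ & $n^2\log n$\\
Theorem~\ref{thm:poly} & arbitrary & $\tau^{-O(1)}\log n$ & $n^2\log n$\\
\hline
\end{tabular}
\caption{Learning the Markov blankets of a ferromagnetic RBM.}
\label{tab:results}
\end{table}

Next we drop the assumption on the fields. Both the Lee--Yang argument and the submodularity of influence then fail (Example~\ref{ex:and}). Even so, for fixed $d$ the cost remains polynomial in $e^\beta/\alpha$, which settles Goel's question.

\begin{theorem}[Informal]\label{thm:informal-pin}
The blankets of a ferromagnetic RBM with arbitrary fields can be learned from $\tau^{-O(d^2)}\log n$ samples in time $\tau^{-O(d^2)}n^2\log n$.
\end{theorem}

\noindent The formal version is Theorem~\ref{thm:pin}. In place of submodularity we use a monotone coupling. As more nodes are pinned to $+1$, the spins of the blanket move up a chain in the hypercube, and so they change at most $d$ times. This limits how long the greedy algorithm can make slow progress.

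Our third result removes the exponential dependence on $d$ from the sample complexity.

\begin{theorem}[Informal]\label{thm:informal-poly}
The blankets of a ferromagnetic RBM with arbitrary fields can be learned from $\mathrm{poly}(e^\beta/\alpha)\log n$ samples in time $\mathrm{poly}(e^\beta/\alpha)\,n^2\log n+K(\alpha,\beta)$. Every algorithm needs $\Omega(e^{4\beta}\alpha^{-4}\log n)$ samples.
\end{theorem}

\noindent This combines Theorems~\ref{thm:poly} and~\ref{thm:lower}. If nearly quadratic time may hide constants depending on $\alpha$ and $\beta$, as it does in \cite{BKM}, then there is no statistical-computational gap beyond polynomial factors. The main step (Theorem~\ref{thm:avg}) is a new analysis of Goel's greedy rule. We show that it finishes within $k=O(d^2L^2)$ rounds and needs only $O(\tau^{-2}(k\log n+2^k))$ samples, so the exponential term no longer multiplies $\log n$. When $\log n<2^k$ we fall back on an exhaustive search. That search is the source of $K(\alpha,\beta)$, which is doubly exponential in $k$.

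Theorems~\ref{thm:sqrt}, \ref{thm:pin} and~\ref{thm:avg} are proved for ferromagnetic Ising models with any set of latent nodes. Once the blankets are known, regression recovers the coefficients of the induced MRF. For an RBM with consistent fields and maximum degree $\Delta$, the whole task takes $\tau^{-O(\Delta)}\log n$ samples (Corollary~\ref{cor:degree}), compared with $\tau^{-O(\Delta^2)}\log n$ in \cite{BKM}.

\subsection{Further Discussion}

None of our algorithms runs in time polynomial in $n$, $e^\beta$ and $1/\alpha$ simultaneously. We do not know whether that is possible, even with no external field. Our polynomial sample bound concerns the blankets. For the individual coefficients of the MRF, our bound is still exponential in the degree of the latent nodes. It would also be interesting to know whether fields of mixed signs really make learning harder: can they too be handled in time $\tau^{-o(d)}\mathrm{poly}(n)$?

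\section{Preliminaries}

\begin{definition}
An \emph{Ising model} on a finite set $V$ is a distribution on $\{\pm1\}^V$ of the form
\[ \mu(x)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}x_ux_v+\sum_vh_vx_v\Big). \]
Its edges are the pairs with $J_{uv}\neq0$. It is \emph{ferromagnetic} if all $J_{uv}\ge0$, and it has \emph{consistent fields} if all $h_v\ge0$. The nodes in $[n]\subseteq V$ are \emph{observed} and the rest are \emph{latent}. The model is an \emph{RBM} if every edge joins an observed node to a latent one.
\end{definition}

All models in this paper are ferromagnetic. Unlike \cite{BKM}, we do not include consistency of the fields in that term.

\begin{definition}
The \emph{blanket} $\N(i)$ of an observed node $i$ is the set of observed nodes $j\ne i$ joined to $i$ by a path whose interior nodes are all latent. The \emph{influence} of $S\subseteq[n]\setminus\{i\}$ on $i$ is $I_i(S)=\E[X_i\mid X_S=\one]$.
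\end{definition}

In an RBM, $\N(i)$ is the two-hop neighborhood. Once $i$ is fixed, $j$ always ranges over $[n]\setminus\{i\}$ and $S$ over subsets of it. We write $S+j$ and $S-j$ for adding and removing a node. By the Markov property there is a function $g_i$ with $\E[X_i\mid X_{[n]\setminus\{i\}}]=g_i(X_{\N(i)})$, and hence
\begin{equation}\label{eq:markov}
\Cov(X_i,X_j\mid X_S)=\Cov(g_i,X_j\mid X_S).
\end{equation}
Since $(1+X_j)/2$ is the indicator of $X_j=1$, we also have
\begin{equation}\label{eq:gain}
I_i(S+j)-I_i(S)=\frac{\Cov(X_i,X_j\mid X_S=\one)}{2\Pr(X_j=1\mid X_S=\one)}.
\end{equation}
Write $g_i=\tanh\psi_i$ and $\rho(y)=\log(2\cosh y)$. In an RBM, summing out the latent nodes $a$ gives, as in \cite{BKM,GKK},
\begin{equation}\label{eq:psi}
\psi_i(x)=h_i+\frac12\sum_a\big(\rho(y_a+J_{ia})-\rho(y_a-J_{ia})\big),\qquad y_a=h_a+\sum_{u\ne i}J_{ua}x_u.
\end{equation}

We rely on three known theorems. Throughout, ``increasing'' means coordinatewise nondecreasing.

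\begin{theorem}[FKG inequality, \cite{FKG}]
In a ferromagnetic Ising model with arbitrary fields, any two increasing functions have nonnegative covariance.
\end{theorem}

Fixing some spins only changes the fields on the others, so the inequality also holds after such conditioning. Taking one of the functions to be a single spin shows that, for increasing $f$, the quantity $\E[f\mid X_S=x_S]$ is increasing in $x_S$ and $\E[f\mid X_S=\one]$ is increasing in $S$. The same holds for sets that include latent nodes. In particular $g_i$ is increasing.

\begin{theorem}[{\cite[Theorem 3.6]{BKM}}, from the GHS inequality \cite{GHS}]\label{thm:submodular}
In a ferromagnetic Ising model with consistent fields, $I_i$ is monotone and submodular.
\end{theorem}

\begin{theorem}[Lee--Yang, \cite{LY}]\label{thm:ly}
If all $J_{uv}\ge0$ and the complex numbers $z_v$ satisfy $|z_v|<1$ for all $v$, then $\sum_x\exp(\sum_{\{u,v\}}J_{uv}x_ux_v)\prod_{v:x_v=-1}z_v\ne0$.
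\end{theorem}

A tilde marks a quantity computed from the $M$ samples. Running times count arithmetic operations. We control sampling error with the following standard facts.

\begin{lemma}\label{lem:sampling}
\begin{enumerate}
\item[(1)] If $P$ is a distribution on $K$ points, then $\Pr(\|\wt P-P\|_1>\xi)\le2^Ke^{-M\xi^2/2}$.
\item[(2)] Let $Y,Y'\in\{\pm1\}$ and let $Z$ take finitely many values. Then $\E\Cov(Y,Y'\mid Z)$ is a $4$-Lipschitz function of the law of $(Y,Y',Z)$ in the $\ell_1$ norm.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), note that $\|\wt P-P\|_1=2\max_A(\wt P(A)-P(A))$ and apply Hoeffding's inequality to each event $A$. For (2), consider a value of $Z$ at which $(Y,Y')=(+,+),(+,-),(-,+),(-,-)$ have masses $a,b,c,e$, with sum $s$. It contributes $4(ae-bc)/s$, or $0$ if $s=0$. The derivative of this in $a$ is $4(e+b)(e+c)/s^2\in[0,4]$. By symmetry the other three derivatives also have absolute value at most $4$.
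\end{proof}

\section{The Learning Problem}

We receive independent samples of $X_{[n]}$, where $n\ge2$, and must output every $\N(i)$ with probability at least $1-\delta$. We use the quantitative assumptions of \cite{BKM}.

\begin{definition}
A model is \emph{$(\alpha,\beta)$-nondegenerate} if every edge has $J_{uv}\ge\alpha$ and every node has $|h_u|+\sum_vJ_{uv}\le\beta$.
\end{definition}

Weakening the bounds if necessary, we take $\alpha\le1\le\beta$. We are also given integers $d,\ell\ge1$ such that $|\N(i)|\le d$ and each $j\in\N(i)$ is joined to $i$ by a path with latent interior and at most $\ell$ edges. These assumptions are in force in all of our learning theorems. Set
\[ \tau=\alpha^\ell e^{-2\beta(\ell+1)},\qquad L=\log(1/\tau)\ge4. \]
For an RBM we take $\ell=2$, and then $\tau$ agrees up to a constant factor with the parameter $\eta$ in \cite[Theorem 6.6]{BKM}. For an RBM we may also assume $d\le(\beta/\alpha)^2$.

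Conditioned on any other spins, a spin has mean at most $\tanh\beta$ in absolute value. So its conditional variance is at least $\cosh^{-2}\beta\ge e^{-2\beta}$, and it takes each value with conditional probability at least $e^{-2\beta}/2$.

The next lemma shows that no node of $\N(i)$ can be screened off, so $\N(i)$ is the minimal Markov blanket. Bounds of this kind appear in \cite{BKM,Goel}. We give a proof to fix the constants.

\begin{lemma}\label{lem:signal}
If $j\in\N(i)\setminus S$, then $\Cov(X_i,X_j\mid X_S=x_S)\ge\tau$ for every $x_S$, and $I_i(S+j)-I_i(S)\ge\tau/2$.
\end{lemma}
\begin{proof}
Let $i=v_0,\dots,v_r=j$ be a shortest path with latent interior. It has no chords, and $r\le\ell$. Let $U\supseteq S$ be the set of all nodes off the path. Both $\E[X_i\mid X_U]$ and $\E[X_j\mid X_U]$ are increasing. By FKG and the law of total covariance, it is enough to show that $\Cov(X_i,X_j\mid X_U)\ge\tau$ always.

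Given $X_U$, the spins on the path form a Markov chain with
\[ \E[X_{v_t}\mid X_{v_{t-1}},X_U]=\tanh(f_t+J_{v_{t-1}v_t}X_{v_{t-1}}). \]
Summing out the later spins of the path contributes at most $J_{v_tv_{t+1}}$ to $|f_t|$, so $|f_t|+J_{v_{t-1}v_t}\le\beta$. The right side is therefore an affine function of $X_{v_{t-1}}\in\{\pm1\}$ with slope $b_t\ge\alpha e^{-2\beta}$. Hence $\Cov(X_i,X_j\mid X_U)=\Var(X_i\mid X_U)\prod_tb_t\ge\tau$. The second claim follows from \eqref{eq:gain}.
\end{proof}

Adding the nodes of $\N(i)$ one at a time shows that $|\N(i)|\le4/\tau$, so we assume $d\le4/\tau$.

\subsection{A Lower Bound on the Number of Samples}

As a benchmark we record a lower bound, proved by the usual application of Fano's inequality (compare \cite{SW}).

\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $\beta\ge2\alpha$. An algorithm that finds the blankets of every $(\alpha,\beta)$-nondegenerate ferromagnetic RBM with consistent fields, with probability at least $1/2$, needs $\Omega(e^{4\beta}\alpha^{-4}\log n)$ samples.
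\end{theorem}
\begin{proof}
Take one latent node with field $b=\beta-2\alpha$, joined with weight $\alpha$ to a uniformly random pair $u,v$ of observed nodes. Summing it out gives the potential
\[ \rho(b+\alpha x_u+\alpha x_v)=\text{const}+c(x_u+x_v)+\theta x_ux_v, \]
where $c\in[0,\alpha]$ and $\theta=\frac14(\rho(b+2\alpha)-2\rho(b)+\rho(b-2\alpha))$. Since $0\le\rho''(y)\le4e^{-2y}$, we have $0\le\theta\le4e^8\alpha^2e^{-2\beta}$.

Give $u$ and $v$ field $0$ and the other observed nodes field $c$. The observed law is then the tilt by $e^{\theta x_ux_v}$ of a product measure that does not depend on the pair. Its KL divergence from that measure is at most $\theta^2/2$, because $X_uX_v$ has variance at most $1$ under every tilt. The blankets determine the pair, so Fano's inequality gives $M\theta^2/2+\log2\ge\frac12\log\binom n2$.
\end{proof}

\section{Estimating Influence via the Lee--Yang Theorem}

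In this section the fields are consistent. Fix $i$ and $S$, and let $Z_S$ be the number of nodes of $S$ with spin $-1$. Define
\[ A(z)=\E\big[1_{X_i=-1}\,z^{Z_S}\big],\qquad B(z)=\E\big[1_{X_i=1}\,z^{Z_S}\big],\qquad R=A/B. \]
Then $I_i(S)=(1-R(0))/(1+R(0))$. The samples give good additive approximations to $A$ and $B$. These are of little use at $z=0$, where both can be as small as $2^{-|S|-1}$, but they determine $R$ well near $z=1$. The following consequence of the Lee--Yang theorem lets us pass from one point to the other.

\begin{lemma}\label{lem:schur}
If $|z|<1$, then $B(z)\neq0$ and $|R(z)|\le1$.
\end{lemma}
\begin{proof}
For $s\in(0,1]$ let
\[ F_s(z,w)=\E\big[s^{\#\{v\in V:X_v=-1\}}\,z^{Z_S}\,w^{1_{X_i=-1}}\big]. \]
This is a positive multiple of the polynomial in Theorem~\ref{thm:ly}, evaluated with $z_v$ equal to $se^{-2h_v}$ times one of $z$, $w$ or $1$. As $h_v\ge0$, for $s<1$ it has no zeros with $|z|,|w|<1$. Let $s\to1$. The limit $F_1(z,w)=B(z)+wA(z)$ is positive at the origin, so by Hurwitz's theorem it has no such zeros either. Taking $w=0$ gives $B(z)\ne0$. If $|R(z)|>1$, then $w=-1/R(z)$ would give a zero.
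\end{proof}

The estimator has parameters $r\in(0,1/2]$ and $m\ge1$. Let $z_0=1-r$ and $\phi(w)=(z_0-w)/(1-z_0w)$. This is the automorphism of the unit disc that exchanges $0$ and $z_0$.

\begin{alg}{\textbf{Algorithm 1:} \textsc{Extrapolate}$(i,S)$}
\item Form $\wt A$ and $\wt B$ from the empirical law of $(X_i,Z_S)$. If $\wt B(z_0)=0$, return $0$.
\item Compute the Taylor coefficients $\wt c_0,\dots,\wt c_{m-1}$ of $\wt A(\phi(w))/\wt B(\phi(w))$ at $w=0$.
\item Let $y$ be the point of $[0,1]$ nearest to $\sum_{t<m}\wt c_tz_0^t$. Return $(1-y)/(1+y)$.
\end{alg}

Step 2 is arithmetic on truncated power series and takes $\mathrm{poly}(|S|,m)$ operations. The guarantee below needs no nondegeneracy assumption.

\begin{theorem}\label{thm:extrapolate}
Let $|S|\le k$ and $\epsilon\in(0,1)$, and set
\[ m=\Big\lceil\frac1r\log\frac4{r\epsilon}\Big\rceil,\qquad \xi=\epsilon\,2^{-m-6}(1-r)^{3k}. \]
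If the empirical law of $(X_i,Z_S)$ is within $\xi$ of the true law in $\ell_1$, then \textsc{Extrapolate} returns $I_i(S)$ up to an error of at most $\epsilon$.
\end{theorem}
\begin{proof}
Write $R(\phi(w))=\sum_tc_tw^t$. By Lemma~\ref{lem:schur} this series converges on the unit disc and $|c_t|\le1$. Since $\phi(z_0)=0$,
\begin{equation}\label{eq:tail}
\Big|R(0)-\sum_{t<m}c_tz_0^t\Big|\le\frac{(1-r)^m}{r}\le\frac\epsilon4.
\end{equation}

Next we bound $B$ from below. As $A(z_0)\le B(z_0)$, we have $B(z_0)\ge\frac12\E[z_0^{Z_S}]\ge\frac12z_0^k$. On the unit disc $0<|B|\le1$, so $-\log|B(\phi(w))|$ is nonnegative and harmonic. By Harnack's inequality, its value at any $|w|\le1/2$ is at most three times its value at $0$. That is,
\[ |B(\phi(w))|\ge B(z_0)^3\ge b:=z_0^{3k}/8\qquad\text{for }|w|\le1/2. \]

The hypothesis gives $|\wt A-A|+|\wt B-B|\le\xi$ on the unit disc, and $\xi=\epsilon b2^{-m-3}\le b/2$. So at the points $\phi(w)$ with $|w|\le1/2$ we have $|\wt B|\ge b/2$ and
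\[ \Big|\frac{\wt A}{\wt B}-R\Big|=\frac{|(\wt A-A)-R(\wt B-B)|}{|\wt B|}\le\frac{2\xi}b. \]
Cauchy's estimate on the circle $|w|=1/2$ yields $|\wt c_t-c_t|\le2^{t+1}\xi/b$. Thus $\sum_{t<m}|\wt c_t-c_t|z_0^t\le2^{m+1}\xi/b=\epsilon/4$. Together with \eqref{eq:tail} and $R(0)\in[0,1]$, this shows that $|y-R(0)|\le\epsilon/2$. Finally, $(1-y)/(1+y)$ is $2$-Lipschitz on $[0,1]$.
\end{proof}

\subsection{The Greedy Algorithm with Extrapolated Influence}

We now supply these estimates to the greedy procedure of \cite{BKM}. Let $\wt I_i(S)$ denote the output of \textsc{Extrapolate} with
\[ k=\lceil3dL\rceil,\qquad \epsilon=\tau/10,\qquad r=1/\lceil2\sqrt d\rceil, \]
and with $m$ as in Theorem~\ref{thm:extrapolate}. This choice of $r$ balances the two exponentially small factors in $\xi$.

\begin{alg}{\textbf{Algorithm 2:} \textsc{ExtrapolatedNbhd}$(i)$}
\item Start with $S=\emptyset$.
\item Repeat $k$ times, or until no node is left: add to $S$ the node $j\notin S$ that maximizes $\wt I_i(S+j)$.
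\item Return $\{j\in S:\wt I_i(S)-\wt I_i(S-j)\ge\tau/4\}$.
\end{alg}

\begin{theorem}\label{thm:sqrt}
Consider an $(\alpha,\beta)$-nondegenerate ferromagnetic Ising model with latent nodes and consistent fields. Given $M=\tau^{-O(\sqrt d)}\log(n/\delta)$ samples, with probability at least $1-\delta$, \textsc{ExtrapolatedNbhd} returns $\N(i)$ for every $i$. The total running time is $\tau^{-O(\sqrt d)}n^2\log(n/\delta)$.
\end{theorem}
\begin{proof}
Since $d\le4/\tau$, we have $m=O(\sqrt dL)$. Also $(1-r)^{-3k}\le e^{6rk}=e^{O(\sqrt dL)}$, so $1/\xi=\tau^{-O(\sqrt d)}$. There are at most $n^{k+1}$ pairs $(i,S)$ with $|S|\le k$, and each $(X_i,Z_S)$ takes at most $2k+2$ values. By Lemma~\ref{lem:sampling} and Theorem~\ref{thm:extrapolate},
\[ M\ge2\xi^{-2}\big(2k+2+(k+1)\log n+\log(1/\delta)\big) \]
samples ensure that $|\wt I_i(S)-I_i(S)|\le\tau/10$ for all these pairs, with probability at least $1-\delta$. Assume this event.

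Let $G(S)=I_i(\N(i))-I_i(S)$. By the Markov property $I_i(\N(i))=I_i(S\cup\N(i))$. So by Theorem~\ref{thm:submodular}, $G$ is nonnegative and some single node increases $I_i(S)$ by at least $G(S)/d$. While $\N(i)\not\subseteq S$, the best increase is also at least $\tau/2$, by Lemma~\ref{lem:signal}. The chosen node falls short of the best by at most $\tau/5$, so it achieves at least half of the best increase. It therefore multiplies $G$ by at most $1-1/(2d)$.

If a node of $\N(i)$ were missing after $k$ rounds, we would have $G(S)\le2e^{-3L/2}<\tau/2$, contradicting Lemma~\ref{lem:signal}. Hence $\N(i)\subseteq S$. In Step 3 the true difference is at least $\tau/2$ for $j\in\N(i)$ and is $0$ otherwise. The error is at most $\tau/5$, so the output is correct.

There are $O(kn^2)$ calls to \textsc{Extrapolate} in total, each costing $O(kM)+\mathrm{poly}(k,m)$.
\end{proof}

Theorem~\ref{thm:extrapolate} has no analogue for fields of mixed signs.

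\begin{example}[A latent AND gate]\label{ex:and}
Join $k+1$ observed nodes, each with field $w$, to one latent node with field $-(k+1)w$, using edges of weight $w$. An observed configuration with $Z$ negative spins has probability proportional to $1+e^{-4wZ}$. As $w\to\infty$, the law becomes uniform except that $\one$ has double weight. The influence on one node of all $k$ others tends to $1/3$, whereas it is $0$ under the uniform law. Telling these two laws apart takes $\Omega(2^k)$ samples. Submodularity fails as well: in the limit, the first pinned node gains $O(2^{-k})$ and the last gains $1/3-1/5$.
\end{example}

\section{A Greedy Algorithm for Arbitrary External Fields}\label{sec:pin}

From now on the fields may have any signs. Fix $i$ and write $\N=\N(i)$ and $g=g_i(X_\N)$. Define
\[ c(j\mid S)=\Cov(X_i,X_j\mid X_S=\one),\qquad c^*(S)=\max_jc(j\mid S). \]
Our algorithm pins nodes to $+1$ as in \cite{BKM}, and selects them by covariance as in \cite{Goel}. Let $\Lambda=\min\{200d^2L,\,16/\tau\}$. We set $\wt c(j\mid S)=0$ if no sample has $X_S=\one$.

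\begin{alg}{\textbf{Algorithm 3:} \textsc{PinnedNbhd}$(i)$}
\item Start with $S=\emptyset$.
\item While $|S|\le2\Lambda$ and some $j\notin S$ has $\wt c(j\mid S)\ge\tau/2$, add to $S$ the node that maximizes $\wt c(j\mid S)$.
\item Return $\{j\in S:\wt c(j\mid S-j)\ge\tau/2\}$.
\end{alg}

The first ingredient says that whenever $g$ fluctuates, some single node of the blanket has a proportionally large covariance with $X_i$. The device of applying FKG to a linear function minus a dominated function goes back to Newman \cite{Newman}.

\begin{lemma}\label{lem:spread}
Condition on any event $X_S=x_S$, and let $q_s$ be the conditional probability that $g>s$. Under the conditional law,
\[ \sum_{u\in\N}\Cov(X_i,X_u)\ \ge\ 2\int_{-1}^1q_s(1-q_s)\,ds\ \ge\ \E|g-\E g|. \]
\end{lemma}
\begin{proof}
The function $1_{g>s}$ is increasing. So is $\frac12\sum_{u\in\N}X_u-1_{g>s}$, because raising one spin raises the first term by $1$ and the indicator by at most $1$. By FKG their covariance is nonnegative, which says that $\sum_u\Cov(1_{g>s},X_u)\ge2q_s(1-q_s)$. Integrate over $s$, using $g=-1+\int_{-1}^11_{g>s}\,ds$ and \eqref{eq:markov}, to get the first inequality. The middle expression equals $\E|g-g'|$ for an independent copy $g'$, so the second is Jensen's inequality.
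\end{proof}

Call a set $S$ \emph{cheap} if $2^{-|S|}\Pr(X_S=\one)\ge e^{-\Lambda}$. A cheap set has fewer than $2\Lambda$ elements, and its subsets are cheap. The heart of the analysis is that greedy choices only ever produce cheap sets.

\begin{lemma}\label{lem:cheap}
Let $S_0=\emptyset$ and $S_{t+1}=S_t+j_t$ for $t<T$. Suppose that each $c_t=c(j_t\mid S_t)$ satisfies $c_t\ge\max\{c^*(S_t)/2,\ \tau/4\}$. Then $S_T$ is cheap.
\end{lemma}
\begin{proof}
Let $p_t=\Pr(X_{j_t}=1\mid X_{S_t}=\one)$. We must show that $\sum_t\log(2/p_t)\le\Lambda$. Put $m_t=I_i(S_t)$ and $a_t=m_{t+1}-m_t$. By \eqref{eq:gain}, $a_t=c_t/(2p_t)$. Thus $\log(2/p_t)\le1/p_t\le8a_t/\tau$, and the sum is at most $16/\tau$. It remains to bound it by $200d^2L$.

The law of $X_\N$ given $X_{S_t}=\one$ increases stochastically with $t$. By Strassen's theorem \cite{Strassen} there are random vectors $Y^0\le Y^1\le\dots\le Y^T$ with these laws. Let $G_t=g_i(Y^t)$, so that $\E G_t=m_t$. A chain in $\{\pm1\}^\N$ has at most $d+1$ distinct elements, so every realization of $(G_t)_t$ takes at most $d+1$ distinct values. We bound the following sum from both sides:
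\[ \Sigma=\sum_{t<T}\log\Big(1+\frac{a_t}{\tau+|G_t-m_t|}\Big). \]

For the upper bound, fix $v\in[-1,1]$ and let $b_t=\tau+|v-m_t|\in[\tau,\tau+2]$. If $m_t\ge v$, then $1+a_t/b_t=b_{t+1}/b_t$. If $m_{t+1}\le v$, then $1+a_t/b_t\le b_t/(b_t-a_t)=b_t/b_{t+1}$. Since $m_t$ is strictly increasing, each case covers an interval of indices, over which the product telescopes to at most $1+2/\tau$. At most one index is left, and its factor is also at most $1+2/\tau$. So $\sum_t\log(1+a_t/b_t)\le3\log(1+2/\tau)$. All terms are nonnegative, so summing over the values $v$ taken by $(G_t)_t$ gives, for every realization,
\[ \Sigma\le3(d+1)\log(1+2/\tau). \]

For the lower bound, Lemma~\ref{lem:spread} gives $\E|G_t-m_t|\le dc^*(S_t)\le2dc_t$. Hence
\[ \tau+\E|G_t-m_t|\le6dc_t=12dp_ta_t. \]
The function $x\mapsto\log(1+a_t/x)$ is convex, and $\log(1+\lambda y)\ge\lambda\log(1+y)$ for $\lambda\in[0,1]$ and $y\ge0$. Therefore
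\[ \E\Sigma\ge\sum_t\log\Big(1+\frac1{12dp_t}\Big)\ge\frac1{24d}\sum_t\log\frac2{p_t}. \]
Comparing the two bounds and using $L\ge4$, we get $\sum_t\log(2/p_t)\le144d^2\log(1+2/\tau)\le200d^2L$.
\end{proof}

\begin{theorem}\label{thm:pin}
Consider an $(\alpha,\beta)$-nondegenerate ferromagnetic Ising model with latent nodes and arbitrary fields. Given
\[ M=e^{O(\Lambda)}\log(n/\delta)=\min\big\{\tau^{-O(d^2)},\,e^{O(1/\tau)}\big\}\log(n/\delta) \]
samples, with probability at least $1-\delta$, \textsc{PinnedNbhd} returns $\N(i)$ for every $i$. The total running time is $O(\Lambda Mn^2)$.
\end{theorem}
\begin{proof}
For each $i,j$ and each cheap $S$, consider the five-valued variable that equals $(X_i,X_j)$ when $X_S=\one$ and a blank symbol otherwise. There are at most $n^{2\Lambda+2}$ such variables. Let $\xi=\tau e^{-\Lambda}/64$, and note that $L\le\Lambda$. By Lemma~\ref{lem:sampling}(1), the stated number of samples puts all their empirical laws within $\xi$ of the truth, with probability at least $1-\delta$. Conditioning on $X_S=\one$ increases the $\ell_1$ error to at most $2\xi/\Pr(X_S=\one)\le\tau/32$. So by Lemma~\ref{lem:sampling}(2), $|\wt c(j\mid S)-c(j\mid S)|\le\tau/8$ for every cheap $S$.

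We show by induction that every set the algorithm visits is cheap. The empty set is cheap. A node $j$ selected at a cheap set $S$ has $c(j\mid S)\ge3\tau/8$ and $c^*(S)\le c(j\mid S)+\tau/4\le2c(j\mid S)$. So if all sets visited so far are cheap, Lemma~\ref{lem:cheap} shows that the next one is too.

In particular the size limit is never reached, and at termination every $j\notin S$ has $c(j\mid S)<\tau$. By Lemma~\ref{lem:signal}, $\N\subseteq S$. Each $S-j$ is cheap, and $c(j\mid S-j)$ is at least $\tau$ for $j\in\N$ and is $0$ otherwise. Thus Step 3 returns $\N$. Each of the $O(\Lambda)$ rounds, and the final step, takes time $O(Mn)$ for each $i$.
\end{proof}

\section{Polynomial Sample Complexity}

\textsc{PinnedNbhd} discards most of its samples. To use all of them, we average over the values of $X_S$, as Goel \cite{Goel} does. With $i$, $\N$ and $g$ as in Section~\ref{sec:pin}, define
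\[ C(j\mid S)=\E\Cov(X_i,X_j\mid X_S),\qquad C^*(S)=\max_jC(j\mid S). \]
Let $k=\lceil9d^2L^2\rceil$ in general, and $k=\lceil9dL\min\{dL,e^{6\beta}\}\rceil$ for an RBM. The algorithm below is Goel's, run for a fixed number of rounds.

\begin{alg}{\textbf{Algorithm 4:} \textsc{AveragedNbhd}$(i)$}
\item Start with $S=\emptyset$.
\item Repeat $k$ times, or until no node is left: add to $S$ the node $j\notin S$ that maximizes $\wt C(j\mid S)$.
\item Return $\{j\in S:\wt C(j\mid S-j)\ge\tau/2\}$.
\end{alg}

The analyses in \cite{Bresler,Goel} show that each round lowers the conditional entropy of $X_i$ by a small additive amount. We track the entropy of the level sets of $g$ instead, and show that it decays geometrically. Call a sequence $S_0=\emptyset$, $S_{t+1}=S_t+j_t$ \emph{nearly greedy} if $C(j_t\mid S_t)\ge C^*(S_t)/2$ whenever $\N\not\subseteq S_t$.

\begin{lemma}\label{lem:entropy}
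A nearly greedy sequence has $\N\subseteq S_T$ whenever $T\ge9d^2L^2$.
\end{lemma}
\begin{proof}
Given $S$, let $q_s=\Pr(g>s\mid X_S)$ and $v_s=q_s(1-q_s)$. With $H$ the binary entropy function in nats, put
\[ W(S)=\int_{-1}^1\E v_s\,ds,\qquad \Phi(S)=\int_{-1}^1\E H(q_s)\,ds. \]
For a node $j$, let $\kappa_s=\Pr(X_j=1\mid g>s,X_S)-\Pr(X_j=1\mid g\le s,X_S)$, with $\kappa_s=0$ when $v_s=0$. Then $\Cov(1_{g>s},X_j\mid X_S)=2v_s\kappa_s$, so $C(j\mid S)=2\int\E[v_s\kappa_s]\,ds$. This and Lemma~\ref{lem:spread} give
\begin{equation}\label{eq:CW}
2W(S)/d\le C^*(S)\le2W(S).
\end{equation}
Given $X_S$, Pinsker's inequality bounds the mutual information between $1_{g>s}$ and $X_j$ from below by $2q_s(1-q_s)^2\kappa_s^2+2(1-q_s)q_s^2\kappa_s^2=2v_s\kappa_s^2$. So when $W(S)>0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:drop}
\Phi(S)-\Phi(S+j)\ge2\int_{-1}^1\E[v_s\kappa_s^2]\,ds\ge\frac{C(j\mid S)^2}{2W(S)}.
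\end{equation}

Next we compare $\Phi$ with $W$. For $v=q(1-q)$ we have
\[ 2v\le H(q)\le2v\log(e/v)\le2vL+2\tau. \]
The first inequality follows from $-\log x\ge1-x$. For the second, take $q\le1/2$ and use $H(q)\le q\log(e/q)$ and $v\le q\le2v$. The third is $v\log(\tau/v)\le\tau-v$. If $\N\not\subseteq S$, then Lemma~\ref{lem:signal} and \eqref{eq:CW} give $W(S)\ge\tau/2$, and so
\begin{equation}\label{eq:PhiW}
\tau\le2W(S)\le\Phi(S)\le2LW(S)+4\tau\le4LW(S).
\end{equation}

Suppose that $\N\not\subseteq S_T$. By \eqref{eq:CW}, each of the first $T$ steps has $C(j_t\mid S_t)\ge W(S_t)/d$. By \eqref{eq:drop} and \eqref{eq:PhiW}, it lowers $\Phi$ by at least $W(S_t)/(2d^2)\ge\Phi(S_t)/(8d^2L)$. Hence $\Phi(S_T)\le(2\log2)e^{-9L/8}<\tau$, which contradicts \eqref{eq:PhiW}.
\end{proof}

For RBMs with bounded $\beta$, the number of rounds is only $O(dL)$.

\begin{lemma}\label{lem:variance}
In an RBM, a nearly greedy sequence has $\N\subseteq S_T$ whenever $T\ge9e^{6\beta}dL$.
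\end{lemma}
\begin{proof}
Let $U(S)=\E\Var(g\mid X_S)\le1$. By the law of total variance and Cauchy--Schwarz,
\begin{equation}\label{eq:U}
U(S)\ge U(S)-U(S+j)\ge\E\big[\Cov(g,X_j\mid X_S)^2\big]\ge C(j\mid S)^2.
\end{equation}
Use \eqref{eq:psi} to extend $g_i$ to $[-1,1]^\N$, and let $\lambda_u=\sum_aJ_{ia}J_{ua}$. The numbers $\psi_i$ and $y_a\pm J_{ia}$ lie in $[-\beta,\beta]$, where $e^{-2\beta}\le\tanh'\le1$. Differentiating gives $e^{-4\beta}\lambda_u\le\partial g_i/\partial x_u\le\lambda_u$. So the functions $\sum_u\lambda_uX_u-g$ and $g-e^{-4\beta}\lambda_uX_u$ are increasing. Apply FKG given $X_S$, pairing the first with $g$ and the second with $X_u$. We obtain
\[ U(S)\le\sum_{u\in\N\setminus S}\lambda_uC(u\mid S),\qquad C(u\mid S)\ge e^{-6\beta}\lambda_u\quad\text{for }u\in\N\setminus S. \]
Thus $U(S)\le e^{6\beta}d\,C^*(S)^2$. Suppose that $\N\not\subseteq S_T$. By \eqref{eq:U}, each of the first $T$ steps multiplies $U$ by at most $1-1/(4e^{6\beta}d)$, so $U(S_T)\le e^{-9L/4}<\tau^2$. This contradicts \eqref{eq:U} and Lemma~\ref{lem:signal}.
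\end{proof}

\begin{theorem}\label{thm:avg}
Consider an $(\alpha,\beta)$-nondegenerate ferromagnetic Ising model with latent nodes and arbitrary fields. If
\[ M\ge512\,\tau^{-2}\big((k+1)\log n+\log(1/\delta)+2^{k+1}\big), \]
then with probability at least $1-\delta$, \textsc{AveragedNbhd} returns $\N(i)$ for every $i$. The total running time is $O(kMn^2)$.
\end{theorem}
\begin{proof}
There are at most $n^{k+1}$ nonempty sets of at most $k+1$ observed nodes. By Lemma~\ref{lem:sampling}(1), with probability at least $1-\delta$ the empirical marginal on each of them is within $\tau/16$ of the truth in $\ell_1$. By Lemma~\ref{lem:sampling}(2), every value $\wt C$ that the algorithm uses is then accurate to $\tau/4$. No individual conditional law needs to be estimated well.

While $\N\not\subseteq S$ we have $C^*(S)\ge\tau$, so the selected node has $C(j\mid S)\ge C^*(S)-\tau/2\ge C^*(S)/2$. The sequence is nearly greedy, and by Lemmas~\ref{lem:entropy} and~\ref{lem:variance} the final set contains $\N$. In Step 3 the true value is at least $\tau$ for $j\in\N$ and is $0$ otherwise, so the output is $\N$.

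If we keep the samples grouped by the value of $X_S$, each round takes time $O(Mn)$. Step 3 takes time $O(M|S|^2)=O(kMn)$.
\end{proof}

\subsection{Removing the Additive Term for RBMs}

The term $2^{k+1}$ matters only when $n$ is bounded by a function of $\alpha$ and $\beta$. In that range we search exhaustively, using the fact that \eqref{eq:psi} has few parameters.

\begin{lemma}\label{lem:search}
The blankets of an $(\alpha,\beta)$-nondegenerate ferromagnetic RBM can be found with probability at least $1-\delta$ from $M=\tau^{-O(1)}\log(n/\delta)$ samples, in time $Mn^{d+1}\exp(\tau^{-O(1)})$.
\end{lemma}
\begin{proof}
Node $i$ has at most $\lfloor\beta/\alpha\rfloor$ latent neighbors. For $|S|\le d$, consider the functions $\tanh\psi$ where $\psi$ has the form \eqref{eq:psi}, with this many latent nodes and with inputs $x_S$. They have at most $p=1+(d+2)\lfloor\beta/\alpha\rfloor=\tau^{-O(1)}$ parameters and are $1$-Lipschitz in each. Let $\mathcal F_S$ consist of those whose parameters are multiples of $\tau/(4p)$ in $[-\beta,\beta]$. Then $\log|\mathcal F_S|\le\tau^{-O(1)}$.

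For any $f\in\mathcal F_S$ we have $\E(X_i-f)^2=e_0+\E(g-f)^2$, where $e_0=\E(X_i-g)^2$. If $\N\subseteq S$, rounding the true parameters gives an $f\in\mathcal F_S$ with $\E(g-f)^2\le\tau^2/16$. If $\N\not\subseteq S$, every $f\in\mathcal F_S$ has $\E(g-f)^2\ge U(S)\ge\tau^2$, by \eqref{eq:U} and Lemma~\ref{lem:signal}.

By Hoeffding's inequality and a union bound over $i$, $S$ and $f$, the stated number of samples estimates every $\E(X_i-f)^2$ to within $\tau^2/16$. Let $\wt e(S)$ be the smallest estimate over $\mathcal F_S$. Then $\wt e(S)-e_0$ lies in $[-\tau^2/16,\tau^2/8]$ if $\N\subseteq S$, and is at least $15\tau^2/16$ otherwise. So $\N$ is the smallest set $S$ with $\wt e(S)\le\min_{S'}\wt e(S')+\tau^2/2$, and we find it by enumeration.
\end{proof}

\begin{theorem}\label{thm:poly}
The blankets of an $(\alpha,\beta)$-nondegenerate ferromagnetic RBM with arbitrary fields can be found with probability at least $1-\delta$ from $(e^\beta/\alpha)^{O(1)}\log(n/\delta)$ samples, in time
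\[ (e^\beta/\alpha)^{O(1)}\,n^2\log(n/\delta)+K\log(2/\delta). \]
Here $K=\exp(2^{O(k)})$ is bounded by a function of $\alpha$ and $\beta$ alone.
\end{theorem}
\begin{proof}
Both $1/\tau$ and $k$ are at most $(e^\beta/\alpha)^{O(1)}$. If $\log n\ge2^k$, apply Theorem~\ref{thm:avg}. Otherwise apply Lemma~\ref{lem:search}. In that case $n<\exp(2^k)$, and $d$ and $1/\tau$ are at most $2^k$, so the running time is at most $K\log(2/\delta)$.
\end{proof}

\section{From Blankets to the Induced MRF}

The observed law is proportional to $\exp(p^*(x))$ for a unique multilinear polynomial $p^*$ with no constant term, called the \emph{potential}. For $i\in T$, the coefficient of $\prod_{u\in T}x_u$ in $p^*$ is the Fourier coefficient $\widehat{\psi_i}(T-i)$. Following \cite{KM,BKM}, we recover these coefficients by regression. Let $D$ be a known bound on the degrees of the polynomials $\psi_i$. We can always take $D=d$, and by \eqref{eq:psi} in an RBM we can take the largest degree of a latent node. Put
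\[ \Gamma=\sum_{s\le D}\binom ds e^{2\beta s}\le\min\big\{(1+de^{2\beta})^D,\ (1+e^{2\beta})^d\big\}. \]
The following lemma is a variant of the coefficient bounds in \cite{KM}.

\begin{lemma}\label{lem:coeff}
If $f$ is a multilinear polynomial of degree at most $D$ in $x_{\N(i)}$, then $|\widehat f(T)|\le\Gamma\,\E|f(X)|$ for every $T$.
\end{lemma}
\begin{proof}
The derivative $\partial_Uf(x)$ is a signed average of the $2^{|U|}$ values of $f$ obtained by resetting $x_U$. Each setting of $X_U$ has conditional probability at least $(e^{-2\beta}/2)^{|U|}$ given the other spins. So $\E|\partial_Uf(X)|\le e^{2\beta|U|}\E|f(X)|$. Taylor's formula at the point $x$ gives
\[ \widehat f(T)=\partial_Tf(0)=\sum_{U\supseteq T,\ |U|\le D}\partial_Uf(x)\prod_{u\in U\setminus T}(-x_u). \]
Set $x=X$, take absolute values and then take expectations.
\end{proof}

\begin{theorem}\label{thm:potential}
Let $\epsilon\in(0,1)$. Given the blankets and $M=O(\beta^2e^{4\beta}\Gamma^5\epsilon^{-4}\log(n/\delta))$ fresh samples, we can find every coefficient of $p^*$ to within $\epsilon$, with probability at least $1-\delta$, in time $O(d\Gamma Mn)$.
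\end{theorem}
\begin{proof}
We use the standard guarantee for averaged projected stochastic gradient descent \cite{NJLS}. For convex $G$-Lipschitz losses on a Euclidean ball of radius $R$, it has excess risk $O(GR\sqrt{\log(2/\delta')/M})$ with probability at least $1-\delta'$. For each $i$, apply it with $\delta'=\delta/n$ to the loss $\rho(f(X))-X_if(X)$, over polynomials $f$ in $x_{\N(i)}$ of degree at most $D$ with $\|\widehat f\|_2\le\beta$. This ball contains $\psi_i$ by Parseval's identity, because $|\psi_i|\le\beta$. There are at most $\Gamma$ monomials, so $G\le2\sqrt\Gamma$.

Write $\gamma=f-\psi_i$. The excess risk of $f$ is $\E[\rho(\psi_i+\gamma)-\rho(\psi_i)-\rho'(\psi_i)\gamma]$. The function $\rho$ is convex and $\rho''\ge e^{-2\beta-2}$ on $[-\beta-1,\beta+1]$. So the excess risk is at least $\frac12e^{-2\beta-2}\zeta$, where $\zeta=\E\min\{\gamma^2,|\gamma|\}$. Our choice of $M$ makes $\zeta\le(\epsilon/(2\Gamma))^2$. Then $\E|\gamma|\le\sqrt\zeta+\zeta\le\epsilon/\Gamma$, and Lemma~\ref{lem:coeff} finishes the proof.
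\end{proof}

\begin{corollary}\label{cor:degree}
Consider an $(\alpha,\beta)$-nondegenerate ferromagnetic RBM with consistent fields in which every node has degree at most $\Delta$. From
\[ M=(e^\beta/\alpha)^{O(\Delta)}\epsilon^{-4}\log(n/\delta) \]
samples, in time $(e^\beta/\alpha)^{O(\Delta)}Mn^2$, we can find its blankets exactly and every coefficient of its potential to within $\epsilon$, with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
We may take $d\le\Delta^2$ and $D\le\Delta$. Since $d\le4/\tau$, we have $\Gamma\le\tau^{-O(\Delta)}$. Apply Theorem~\ref{thm:sqrt} and then Theorem~\ref{thm:potential}, each with failure probability $\delta/2$.
\end{proof}

\end{document}
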